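# Two-Stage Dynamic Lot Sizing under Love's Conditions in $O(n^{3/2}\sqrt{\log n})$ Time, with Conditional Lower Bounds for Serial Systems

Claude

*Autonomous unpublished manuscript*

We study the uncapacitated dynamic lot size model with $n$ periods, fixed-plus-linear costs and several stages in series. Suppose that no stage has a speculative motive for holding stock, and that setup costs are nonincreasing over time at every stage except possibly the last. We solve the two-stage model in $O(n^{3/2}\sqrt{\log n})$ time and $O(n)$ space, where earlier methods take at least quadratic time. The time falls to $O(n\log^3 n)$ when a ratio of setup and holding costs is bounded. Three stages are solved in $O(n^{5/2}\sqrt{\log n})$ time.

We also prove lower bounds, under the hypothesis that satisfiability of Boolean formulas cannot be decided exponentially faster than by exhaustive search. The exponent $3/2$ is then best possible. Moreover, no $O(n^{2-\varepsilon})$ algorithm exists for three stages, or for two stages when either cost assumption is dropped.

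(DYNAMIC LOT SIZING; SERIAL SYSTEMS; DYNAMIC PROGRAMMING; COMPLEXITY)

---

Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) showed that the model of Wagner and Whitin (1958) does not need quadratic time. It can be solved in $O(n\log n)$ time, and in $O(n)$ time in the absence of speculative motives. Federgruen and Tzur motivated their work by material requirements planning and multi-stage production. In such systems the orders of one stage are the demands of another, and solving the stages one at a time is not optimal. We ask whether the quadratic bound can also be broken when the stages are optimized jointly.

The basic multi-stage model has $L$ stages in series. Zangwill (1969) solved it in $O(Ln^4)$ time. For $L=2$, van Hoesel et al. (2005) observed that $O(n^3)$ suffices, and Melo and Wolsey (2010) obtained $O(n^2\log n)$. Love (1972) gave an $O(Ln^3)$ algorithm under conditions which, for fixed-plus-linear costs, imply the following:

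**(A)** no stage has a speculative motive for carrying inventory;

**(B)** the setup costs of stages $1,\dots,L-1$ are nonincreasing over time.

Both hold in the usual case of constant cost parameters and nonnegative echelon holding costs. Under (A) and (B), $n$ runs of a linear single-stage algorithm solve the two-stage model in $O(n^2)$ time. We know of no earlier subquadratic bound, even for constant costs.

Our results are as follows. The last column assumes the satisfiability hypothesis stated in §4.

| Model | Earlier bound | This paper | Exponent is at least |
|---|---|---|---|
| Two stages, (A) and (B) | $O(n^2)$ | $O(n^{3/2}\sqrt{\log n})$ | $3/2$ |
| Two stages, only (A) or only (B) | $O(n^2\log n)$ | | $2$ |
| Three stages, (A) and (B) | $O(n^3)$, see also §5 | $O(n^{5/2}\sqrt{\log n})$ | $2$ |

Under the hypothesis, the exponents in the first two rows are thus determined, and the algorithm of Melo and Wolsey is essentially optimal.

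The single-stage algorithms rest on monotone cost differences. With two stages this monotonicity is lost, because the number of downstream orders inside an upstream lot varies. We recover it by dividing the problem into many subproblems, in each of which that number is fixed. Solved independently, these would be too expensive. The key observation is that if the downstream stage on its own would place $k$ orders, there are $O(k^2)$ subproblems, but each period is relevant to only $O(k)$ of them. If $k$ is large, some of the lots are short, and short lots allow the horizon to be cut cheaply.

Notation and structural lemmas are given in §1. The algorithm is developed in §2, and §3 treats bounded cost ratios. The lower bounds are in §4. Earlier work and remaining questions are discussed in §5.

## 1. Notation and Preliminaries

Stage 1 orders from an outside supplier, stage $l+1$ orders from stage $l$, and stage $L$ meets demand. There are no lead times or backlogs, and initial and final inventories are zero. The data for period $t$ are:

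- $d_t\ge0$, the demand;
- $K_l(t)\ge0$, the setup cost at stage $l$;
- $c_l(t)$, the unit order cost at stage $l$;
- $h_l(t)$, the echelon holding cost rate, charged on the total stock at stages $l,\dots,L$.

Arithmetic operations and comparisons take unit time. Put
$$D(t)=\sum_{i<t}d_i,\qquad C_l(t)=c_l(t)-\sum_{i<t}h_l(i).$$
Up to a constant, a plan costs its setups plus $C_l(t)$ for each unit ordered by stage $l$ in period $t$. Condition (A) says that every $C_l$ is nonincreasing. We assume $d_1>0$. Otherwise, prefix a period with unit demand, the setup costs of period 1 and very large unit costs.

For nodes $1\le s<t\le n+1$ define the arc cost
$$w_l(s,t)=K_l(s)+C_l(s)\,[D(t)-D(s)].$$
A *nested plan* is a chain of sets $\{1\}\subseteq S_1\subseteq\dots\subseteq S_L\subseteq\{1,\dots,n\}$. Its cost is the sum, over all $l$, of $w_l(s,t)$ over consecutive elements $s<t$ of $S_l\cup\{n+1\}$.

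**LEMMA 1** (Love 1972, in the form needed here). *If $C_l$ and $K_l$ are nonincreasing for all $l<L$, the optimal cost equals the least cost of a nested plan.*

PROOF. A nested plan gives feasible orders of no greater cost. Conversely, given setup periods $S_1,\dots,S_L$, the demand of period $t$ is best sent along a cheapest *route* $i_1\le\dots\le i_L\le t$ with $i_l\in S_l$, at unit cost $\sum_lC_l(i_l)$. Choose optimal sets with the fewest setups and, subject to that, the largest sum of setup periods. Then every setup is used.

If $i\in S_l\setminus S_{l+1}$, this setup can be moved to period $i+1$ at no extra cost, contrary to the choice. So the sets are nested.

Let $s$ be the last element of $S_L$ not after $t$. Some period $t'$ has a cheapest route ending in $s$. Take the componentwise minimum and maximum of that route and a cheapest route for $t$. These serve $t'$ and $t$ respectively, at the same total unit cost. Hence $t$ has a cheapest route ending in $s$. Raising each other $i_l$ to the last element of $S_l$ not after $t$ gives a route of no greater cost. These routes give exactly the cost of the nested plan. ∎

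An arc cost $g$ is *submodular* if
$$g(s,t)+g(s',t')\le g(s,t')+g(s',t)\qquad(s\le s'<t\le t').\tag{1}$$
Under (A) each $w_l$ is submodular, since the slack in (1) is $[C_l(s)-C_l(s')][D(t')-D(t)]$. A *path* is an increasing sequence of nodes. If $P$ and $P'$ have equally many arcs, their componentwise minimum and maximum are paths, and (1) gives
$$g(P\wedge P')+g(P\vee P')\le g(P)+g(P').\tag{2}$$

We use one subroutine, called a *pass*. Given sorted node sets $Y,Y'$, numbers $E(s)$ and a submodular $g$, it finds
$$\min\{E(s)+g(s,t):s\in Y,\ s<t\}\qquad\text{for all }t\in Y',$$
with minimizers, in $O(|Y|+|Y'|)$ time. The value $E(s)$ may depend on the minima found for $t\le s$. For $g=w_l$ this is the list procedure of Federgruen and Tzur (1991, §4); for general $g$ see Larmore and Schieber (1991). Passes can also be run backward in time. Ties can be broken by infinitesimal perturbations, stored as a second coordinate.

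Now let $L=2$ and assume (A) and (B). Let $W(s,t)$ be the length of a shortest $s$–$t$ path under $w_2$, with $W(s,s)=0$. By Lemma 1 the optimal cost is $F(n+1)$, where
$$F(1)=0,\qquad F(t)=\min_{s<t}\{F(s)+w_1(s,t)+W(s,t)\}.\tag{3}$$
A single pass does not solve (3), because $W$ need not be submodular.

EXAMPLE. Take unit demands, $K_2=2$, $h_2=1$ and $c_2=0$. Stage 2 covers two, three and four periods at optimal costs 3, 5 and 6. Since $5+5>3+6$, $W$ violates (1) at $(s,s',t,t')=(1,2,4,5)$.

Below, "shortest" always refers to $w_2$. Let $\kappa(s,t)$ be the least number of arcs in a shortest $s$–$t$ path. A *reference path* is a shortest path with this least number of arcs. It can be found in one pass, and its subpaths are reference paths.

**LEMMA 2.** *Let $(r_0,\dots,r_k)$ be a reference path, and put $r_i=r_k$ for $i>k$.*

*(a) If $i+2\le k$, $s\le r_i$ and $t\ge r_{i+2}$, some shortest $s$–$t$ path has a node in $[r_i,r_{i+2}]$.*

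*(b) Let $s<t$, $s\in[r_a,r_{a+1})$ and $t\in(r_{b-1},r_b]$. Then $j=\kappa(s,t)$ satisfies $b-a-2\le j\le b-a$, and some shortest $s$–$t$ path $(v_0,\dots,v_j)$ has*
$$r_{a+i-1}\le v_i\le r_{a+i+3}\qquad(0<i<j).$$

PROOF. (a) Suppose a shortest path has an arc $(x,y)$ with $x<r_i$ and $y>r_{i+2}$. By (1),
$$w_2(x,r_{i+1})+w_2(r_i,y)\le w_2(x,y)+w_2(r_i,r_{i+1}),$$
$$w_2(r_i,r_{i+2})+w_2(r_{i+1},y)\le w_2(r_i,y)+w_2(r_{i+1},r_{i+2}).$$
Add these and use $w_2(r_i,r_{i+1})+w_2(r_{i+1},r_{i+2})\le w_2(r_i,r_{i+2})$. It follows that inserting $r_{i+1}$ between $x$ and $y$ does not lengthen the path.

(b) We first show that $\kappa(s,t')\le\kappa(s,t)$ whenever $s<t'\le t$. Otherwise there are reference paths $(u_0,\dots,u_j)$ from $s$ to $t$ and $(v_0,\dots,v_{j+m})$ from $s$ to $t'$, with $m>0$. Let $i\ge1$ be least with $u_i\ge v_{i+m}$. Then
$$u_{i-1}\le v_{i+m-1}<v_{i+m}\le u_i.$$
By (1), exchanging the tails of the paths at these two arcs does not increase their total length. Both new paths are therefore shortest. The one ending in $t'$ has only $j$ arcs, a contradiction.

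The symmetric statement holds for the starting node, so $\kappa$ is monotone under inclusion of intervals. Since $\kappa(r_i,r_{i'})=i'-i$ for $i<i'\le k$, the bounds on $j$ follow.

Now take a shortest path $(v_0,\dots,v_j)$ with $j\ge2$, and compare $(v_1,\dots,v_j)$ with $(r_a,\dots,r_{a+j-1})$. Their maximum has the endpoints of the first path and their minimum those of the second. By (2) we may replace the first path by the maximum, which gives the lower bounds. In the same way, replace $(v_0,\dots,v_{j-1})$ by its minimum with $(r_{b-j+1},\dots,r_b)$. As $a+1\le b-j+1\le a+3$, this gives the upper bounds and preserves the lower ones. ∎

## 2. The Two-Stage Algorithm

We evaluate (3) by halving the horizon. The central task is a *cross step* on an interval of $M$ nodes with a dividing node $\mu$. Nodes $s\le\mu$ are *sources*, and their values $F(s)$ are known. Nodes $t>\mu$ are *sinks*. For every sink we need
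$$\min\{F(s)+w_1(s,t)+W(s,t): s\text{ a source}\}.\tag{4}$$

We first treat a fixed number of stage-2 orders.

**LEMMA 3.** *Let $Y_0,\dots,Y_j$ be nonempty sorted node sets of total size $m$, with $Y_0$ consisting of sources and $Y_j$ of sinks. In $O(m\log M)$ time one can find, for every $t\in Y_j$, the minimum of*
$$F(v_0)+w_1(v_0,v_j)+\sum_{i=1}^jw_2(v_{i-1},v_i)\tag{5}$$
*over paths with $v_i\in Y_i$ and $v_j=t$, together with an optimal $v_0$.*

PROOF. First discard the sinks that no such path reaches. There are two cases.

*Case I: some $Y_i$ with $i<j$ is a single node $v$.* Layer-by-layer passes give the distances from $Y_0$ to $v$ and from $v$ to $Y_j$. Unreachable nodes are dropped. One further pass, with $w_1$, solves the problem. The time is linear.

*Case II: there is no such singleton.* Let $t^*$ be the median of $Y_j$. With $v_j=t^*$ fixed, (5) is a layered shortest path problem, so an optimal path $P$ is found in linear time.

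The objective (5) satisfies (2). Hence if $P'$ is optimal for a sink $t<t^*$, so is $P\wedge P'$. If $P'$ is optimal for $t>t^*$, so is $P\vee P'$. Split each $Y_i$, $i<j$, at the node of $P$, keeping that node in both parts. Recurse on the lower parts with the sinks below $t^*$, and on the upper parts with the sinks above $t^*$.

Call the size of a subproblem minus $j$ its *excess*. The excesses of two children sum to at most that of their parent. In Case II the size is at most twice the excess. A Case I child is no larger than its parent, to which we charge it. Thus each of the $O(\log M)$ levels costs $O(m)$. ∎

Let $(r_0,\dots,r_k)$ be a reference path across the interval. Say that a pair $(s,t)$ is in *cell* $(a,b)$ if $s\in[r_a,r_{a+1})$ and $t\in(r_{b-1},r_b]$. By Lemma 2(b), three applications of Lemma 3 handle one cell. This would cost $O(k^2M\log M)$ in all. We now remove a factor $k$.

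Treat the period $\tau$ of the next stage-1 order as a parameter. For a sink $\tau$ and any node $v$ of the interval, put
$$\Phi(\tau,v)=\min\{F(s)+w_1(s,\tau)+W(s,v): s\text{ a source},\ s\le v\},$$
and let $\sigma(\tau,v)$ be the largest minimizer. For $b=0,\dots,k$ let $\tau_b=\max(r_b,\mu+1)$, and let $a_b(v)$ be the index $a$ with $\sigma(\tau_b,v)\in[r_a,r_{a+1})$. Define
$$V_{ab}=\{v: a_{b-1}(v)\le a\le a_b(v)\}\qquad(0\le a<k,\ 1\le b\le k).$$

**THEOREM 1** (Each node is relevant to few cells).

*(a) $\sum_{a,b}|V_{ab}|\le2kM$.*

*(b) Let $t$ be a sink, let $s$ be the largest minimizer in (4), and let $(s,t)$ be in cell $(a,b)$. Then every shortest $s$–$t$ path lies in $V_{ab}$.*

*(c) The cross step can be performed in $O(kM\log M)$ time and $O(M+k\log M)$ space.*

PROOF. (a) For sources $s<s'$, the difference $w_1(s',\tau)-w_1(s,\tau)$ is nonincreasing in $\tau$, by (1). So $\sigma(\tau,v)$ is nondecreasing in $\tau$, and $a_b(v)$ is nondecreasing in $b$. The number of sets containing $v$ is
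$$\sum_{b=1}^k\,[a_b(v)-a_{b-1}(v)+1]\le2k.$$

(b) Let $v$ lie on a shortest $s$–$t$ path, and write $A(s')=F(s')+w_1(s',t)$. For every source $s'\le v$,
$$A(s')+W(s',v)+W(v,t)\ \ge\ A(s')+W(s',t)\ \ge\ A(s)+W(s,v)+W(v,t).$$
The second inequality is strict if $s'>s$. Hence $\sigma(t,v)=s$. Since $\tau_{b-1}\le t\le\tau_b$, monotonicity gives $\sigma(\tau_{b-1},v)\le s\le\sigma(\tau_b,v)$. Thus $v\in V_{ab}$.

(c) For fixed $\tau$, the value $\Phi(\tau,v)$ is the minimum of the terms $\Phi(\tau,v')+w_2(v',v)$ with $v'<v$ and, if $v$ is a source, the term $F(v)+w_1(v,\tau)$. So one pass finds all $\sigma(\tau,v)$, with ties broken by subtracting an infinitesimal multiple of $s$ from $F(s)$.

Process one $b$ at a time, and bucket the nodes by $a_{b-1}(v)$. The sorted list $V_{ab}$ arises from $V_{a-1,b}$ by deleting nodes and merging in one bucket. By (a), all lists are produced in $O(kM)$ time and $O(M)$ space.

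For each cell and each positive $j\in\{b-a-2,\,b-a-1,\,b-a\}$, take:

- $Y_0$, the sources in $V_{ab}\cap[r_a,r_{a+1})$;
- $Y_i=V_{ab}\cap[r_{a+i-1},r_{a+i+3}]$ for $0<i<j$;
- $Y_j$, the sinks in $V_{ab}\cap(r_{b-1},r_b]$.

A node belongs to at most six of these sets. They can be built in $O(|V_{ab}|+1)$ time if we abandon the case at the first empty set. Apply Lemma 3, and keep the least value found for each sink.

No value found is below (4). By (b) and Lemma 2(b), the value (4) itself is found. The time bound follows from (a). The recursion in Lemma 3 stores $O(k)$ index ranges per level, which gives the space bound. ∎

Lemma 2(a) allows us to keep $k$ small. Call $[r_i,r_{i+2}]$ a *window*.

### Algorithm

Set $F(1)=0$ and all other $F(t)=\infty$. Apply the following steps to $[1,n+1]$. An interval with one node needs no work.

*Step 1.* Let the interval have $M\ge2$ nodes. Split it into halves after node $\mu$, and solve the left half recursively.

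*Step 2.* Compute a reference path $(r_0,\dots,r_k)$ across the interval. Let $r_c\le\mu<r_{c+1}$ and $B=\lceil\sqrt{M/\log_2M}\,\rceil$.

- If $c<2B$, put $x=0$. Otherwise select the narrowest of the windows $[r_{c-2i},r_{c-2i+2}]$, $1\le i\le B$, and let $r_x$ be its left end.
- If $k-c-1<2B$, put $y=k$. Otherwise select the narrowest of the windows $[r_{c+2i-1},r_{c+2i+1}]$, $1\le i\le B$, and let $r_y$ be its right end.

*Step 3.* For each node $v$ of a selected window, compute $W(\cdot,v)$ and $W(v,\cdot)$ by two passes. With a third pass compute, for all sinks $t\ge v$,
$$\min\{F(s)+W(s,v)+w_1(s,t): s\text{ a source},\ s\le v\}+W(v,t).$$
Replace $F(t)$ by this value if it is smaller.

*Step 4.* Apply Theorem 1(c) to $[r_x,r_y]$, and update $F$ in the same way.

*Step 5.* Solve the right half recursively.

### Complexity of the Algorithm

**THEOREM 2.** *Under (A) and (B), the Algorithm finds $F(t)$ for all $t$, and an optimal two-stage plan, in $O(n^{3/2}\sqrt{\log n})$ time and $O(n)$ space. The same bounds hold for (3) with any submodular $w_1,w_2$ that can be evaluated in constant time.*

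PROOF. By Lemma 2(a), Step 3 accounts for every source–sink pair with $s<r_x$ or $t>r_y$. Step 4 accounts for the others. Every value used is the cost of an actual plan. Each pair $s<t$ is separated in exactly one call, and by induction $F(s)$ is final at that time. So (3) is evaluated correctly.

The $B$ candidate windows on either side have disjoint interiors. A selected window therefore has at most $M/B+1$ nodes, and Step 3 costs $O(M^2/B)$. Since $y-x\le4B+1$, Step 4 costs $O(BM\log M)$. Both terms are $O(M^{3/2}\sqrt{\log M})$, and their sum over the levels of the recursion is geometric. Each cross step uses $O(M)$ working space.

Storing a minimizing source with each $F(t)$ yields the stage-1 orders. One pass inside each stage-1 lot then yields the stage-2 orders. Only (1) has been used. ∎

**COROLLARY 1.** *Under (A) and (B), the three-stage model can be solved in $O(n^{5/2}\sqrt{\log n})$ time and $O(n)$ space.*

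PROOF. For $s=1,\dots,n$ in turn, run the Algorithm on stages 2 and 3 with $s$ as the first node. This gives their least nested cost from $s$ to every $t$. Use these values in place of $W(s,t)$ to relax the arcs leaving $s$ in (3). ∎

## 3. Bounded Cost Ratios

Much less work is needed when an upstream lot cannot contain many downstream lots. The following condition ensures this without restricting the demands.

**PROPOSITION 1.** *Let $L=2$ and assume (A) and (B). Suppose there are positive numbers $K^\pm,h^\pm$ such that, for all $t$,*
$$K_1(t)\le K^+,\quad K_2(t)\ge K^-,\quad C_1(t)-C_1(t+1)\ge h^-,\quad C_2(t)-C_2(t+1)\le h^+.$$
*Put $\rho=\max\{2,\ K^+h^+/(K^-h^-)\}$. Then the model can be solved in $O(\rho\,n\log^3n)$ time.*

For constant positive costs the ratio is $K_1h_2/(K_2h_1)$.

PROOF. Consider an optimal nested plan for any horizon. Let one of its stage-1 lots have the stage-2 path $s=v_0<\dots<v_j=t$. For $0<i<j$ put $q=D(v_{i+1})-D(v_i)$. Cancelling the stage-2 order at $v_i$ does not help, and neither does adding a stage-1 order there. Hence
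$$h^+(v_i-v_{i-1})\,q\ge K^-,\qquad h^-(v_i-s)\,q\le K^+.$$
Thus $v_{i-1}-s\le(1-1/\rho)(v_i-s)$. Since $v_1-s\ge1$, we get $j\le\rho\ln n+2$.

Put $J=\lceil\rho\ln n\rceil+4$. By Lemma 2(b), the cell of $(s,t)$ has $b-a\le J$. We may therefore omit Step 3 and take $x=\max(0,c-J)$ and $y=\min(k,c+J)$. Each of the $O(\log n)$ levels of the recursion then costs $O(Jn\log n)$. ∎

## 4. Lower Bounds

A *formula* is a tree of binary AND and OR gates whose leaves are literals.

**HYPOTHESIS.** *There is no $\delta>0$ such that satisfiability of formulas with $\nu$ variables and $\lambda$ leaves can be decided in time $2^{(1-\delta)\nu}\lambda^{O(1)}$.*

This is implied by the corresponding hypothesis for CNF formulas of unrestricted clause width, see Cygan et al. (2016). The latter remains open after the recent refutations of the fixed-width exponential time hypotheses, see MIT Hardness Group et al. (2026).

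**THEOREM 3.** *Assume the Hypothesis and let $\varepsilon>0$. Even for nonnegative integer data bounded by a polynomial in $n$, the optimal cost cannot be computed in time*

*(a) $O(n^{3/2-\varepsilon})$ for two stages under (A) and (B);*

*(b) $O(n^{2-\varepsilon})$ for two stages under (B) alone;*

*(c) $O(n^{2-\varepsilon})$ for two stages under (A) alone;*

*(d) $O(n^{2-\varepsilon})$ for any fixed $L\ge3$ under (A) and (B).*

The proof uses two lemmas, both proved in the Appendix. The first builds lot sizing instances with a prescribed objective.

For each stage, partition the periods into intervals called *layers*. The first layer is $\{1\}$, and the partition of stage $l+1$ refines that of stage $l$. Put $G=16n^2$. Give a period the demand $G^e$ if it ends a layer at exactly $e$ stages. Let $\beta_l(v)$ be the demand that precedes $v$ within its stage-$l$ layer. In a layer that no later stage subdivides, $\beta_l(v)$ is the *position* of $v$, counted from 0.

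A *transversal* is a nested plan in which stage $l$ has exactly one order $v_{l,i}$ in its $i$th layer, for all $l$ and $i$. For integer functions $\pi_l,\alpha_l$ of the period, consider
$$\Psi=\sum_{l,i}\pi_l(v_{l,i})-\sum_{l,i}\alpha_l(v_{l,i})\,\beta_l(v_{l,i+1}),\tag{6}$$
where the second sum is over pairs of consecutive layers.

**LEMMA 4.** *Fix $L$, and let $\pi_l,\alpha_l$ and an integer $\Delta\ge1$ be polynomially bounded. In $O(n)$ operations one can construct polynomially bounded nonnegative integer costs such that:*

*(i) every $K_l$ is nonincreasing;*

*(ii) $C_l+\alpha_l$ is constant on each layer, and $C_l$ drops strictly between layers;*

*(iii) each transversal costs $\Psi$ plus a known constant;*

*(iv) every other nested plan costs at least $\Delta$ more than some transversal.*

Call a function of the form (6) a *test* if each $\alpha_l$ is nondecreasing within layers. By (ii), the resulting instance then satisfies (A). Any function of a single order is a test. So is $(\alpha(v)-\beta_l(v'))^2$, for consecutive orders $v,v'$ of stage $l$ and nondecreasing $\alpha$. Sums of tests are tests.

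Tests can be imposed in sequence. Suppose each of $\Psi_1,\dots,\Psi_c$ is nonnegative whenever its predecessors vanish, and let $U>\max|\Psi_i|$. Then $\sum_iU^{c-i}\Psi_i$ is nonnegative, and vanishes exactly when all the $\Psi_i$ do. For constant $c$ the data stay polynomially bounded.

The second lemma encodes a formula.

**LEMMA 5.** *Let $\omega\in\{\frac12,1\}$. From a formula one can construct a perfect square $N=2^{\nu/(1+\omega)+o(\nu)}$, integers $T,Q\le(\nu\lambda)^{O(1)}$, and layers $X_0,\dots,X_T$ of $Q(T+1)N$ positions each, some marked forbidden, with the following property. For positions $\xi_i$ in $X_i$ and an integer $0\le x<N^\omega$, put*
$$E_x=\sum_{i=1}^T\big[(\xi_i-\xi_{i-1}-Qx)^2-1\big]+(T+1)\cdot\#\{i:\xi_i\text{ is forbidden}\}.$$
*Then $E_x\ge0$ always, and the value 0 is attained if and only if the formula is satisfiable. The construction takes $N(\nu\lambda)^{O(1)}$ time.*

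We call $X_0,\dots,X_T$ the *core*. The function $E_0$ is a test, and
$$E_0+2Qx^-\xi_0-2Qx^+\xi_T+TQ^2(x^-)^2\tag{7}$$
equals $E_x$ when $x^-=x^+=x$. Let $x^+$ be the position of the order following the core, and let $x^-$ be a label of the order preceding it. Then (7) is a test provided that this label is *nonincreasing* in time. The task is therefore to tie together two orders that move in opposite directions. The number of values of $x$ for which this can be done determines the exponent.

PROOF OF THEOREM 3. We take $\omega=\frac12$ in (a) and $\omega=1$ otherwise. In each case we build an instance with $n=N(\nu\lambda)^{O(1)}$ periods whose optimal cost equals a known constant exactly when the formula is satisfiable. An $O(n^{1+\omega-\varepsilon})$ algorithm, where we may assume $\varepsilon<\frac12$, would then decide satisfiability in time $2^{(1-\varepsilon/2)\nu+o(\nu)}\lambda^{O(1)}$. Put $m=\sqrt N$. Lemma 1 applies in (a), (b) and (d), so only nested plans matter there.

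(a) After period 1 place $m$ left blocks, then the core, then $m$ right blocks. Each block has $m$ periods, and the blocks on each side are numbered from 0. Position $p$ has label $m-1-p$ in a left block and label $p$ in a right block.

The blocks and the $X_i$ are the layers of stage 2. Besides $\{1\}$, stage 1 has two layers: the left blocks together with the core, and the right blocks. Impose these tests in sequence.

1. Each of the two stage-1 orders lies in a block, at the label equal to the number of that block. This is a sum of indicators of single orders.
2. The two block numbers agree. Label $i$ in right block $i$ has $\beta_1=i(G+m)$. So use $(\alpha-\beta_1)^2$, with $\alpha=i(G+m)$ on left block $i$, extended monotonically over the core.
3. Stage-2 orders in adjacent left blocks have equal positions, and likewise on the right. This is a sum of squared differences.
4. Expression (7).

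If the first two tests vanish with block number $x$, nestedness forces stage 2 to order at label $x$ in both blocks numbered $x$. Test 3 carries this label to both sides of the core. Every $x<m$ can occur, so Lemma 5 completes the reduction.

(b) Use the same layout with one block of $N$ periods on each side, and let labels equal positions. Require the two stage-1 orders to lie at equal positions in these blocks, and then impose (7). The label $x^-$ now increases with time, so (7) has the form (6) with a nonmonotone $\alpha_2$. Lemma 4 still applies, and only stage 2 violates (A).

(c) Construct stage 2 from Lemma 4 with $L=1$, the layers $\{1\},X_0,\dots,X_T$, and $\Psi=E_0-2QN\xi_T$. Then insert $N-1$ periods without demand after period 1. In these, $K_2$ is prohibitive and $C_2$ equals $C_2(1)$.

Let $f_i$ be the first period of $X_i$. For $0\le x<N$ put
$$C_1(1+x)=-2Qx,\qquad K_1(1+x)=2Qx\,[D(f_T)-D(f_0)]+TQ^2x^2.$$
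In all later periods put $C_1=-2QN$ and make $K_1$ prohibitive, except that $K_1(f_T)=0$. Condition (A) holds, and $C_1$ is realized by nonnegative holding costs.

By (A), each unit may use the latest possible stage-2 setup, and the latest stage-1 setup not after that one. The cost is thus the single-stage cost of stage 2 plus a stage-1 cost. Whatever stage 2 does, the least stage-1 cost lies between $-2QN\,D(n+1)$ and 0. Taking $\Delta>2QN\,D(n+1)$ therefore forces stage 2 to use a transversal, with orders $v_i\in X_i$.

Stage 1 sets up at no cost in periods 1 and $f_T$. Of its setups before $f_0$, only the latest, say in period $1+x$, supplies $v_0,\dots,v_{T-1}$. So its cost is
$$K_1(1+x)-2Qx\,[D(v_T)-D(v_0)]-2QN\,[D(n+1)-D(v_T)].$$
Substituting $D(v_i)=D(f_i)+\xi_i$ and adding $\Psi$ gives $E_x$ plus a known constant.

(d) It suffices to treat $L=3$, since stages of zero cost can be added. The third stage will let us reverse the order of $N$ labels within $O(N)$ periods.

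A *grid* is a set of periods $p=(a,b)$, with integers $|a|,|b|\le24m$, arranged in lexicographic order. A *row* has fixed $a$. After period 1 place grids $Z_0,\dots,Z_5$, then the core, then a right block of $N$ periods. Besides $\{1\}$ and the right block, the layers are:

- for stage 3, the rows and the $X_i$;
- for stage 2, the grids and the $X_i$;
- for stage 1, the union of the grids and the core.

On a grid, $\beta_2(a,b)=\Lambda a+b+\text{const}$, where $\Lambda=G+48m$.

Consider the positive definite matrices
$$A_1=A_4=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad A_2=A_5=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad A_3=\begin{pmatrix}1&0\\0&8\end{pmatrix}.$$
Applied in the order $A_1,\dots,A_5$, they take $(a,b)$ successively to
$$(5a-2b,\,b-2a),\quad(8a-3b,\,3a-b),\quad(8a-3b,\,24a-8b),\quad(b-8a,\,8a-2b),\quad(-8a,\,-b).$$
For $0\le a,b<m$ all these points lie in a grid. Give the label $am+b$ both to $(a,b)\in Z_0$ and to $(-8a,-b)\in Z_5$. Labels increase with time in $Z_0$ and decrease in $Z_5$. Extend them monotonically where a test needs values at other periods. Impose these tests in sequence.

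1. The second stage-1 order is at a point $(a,b)\in Z_0$ with $0\le a,b<m$.
2. Its label equals the position of the stage-1 order in the right block.
3. Stage-3 orders in adjacent rows of a grid have equal positions. By nestedness, they then share their second coordinate with the stage-2 order in that grid.
4. For $i=1,\dots,5$, the stage-2 orders $p=(a,b)\in Z_{i-1}$ and $p'=(a',b')\in Z_i$ satisfy $p'=A_ip$.
5. Expression (7), at stage 2.

It remains to supply test 4. Write $A=A_i$, $\theta=\det A$ and $A^*=\theta A^{-1}$, which is a positive definite integer matrix. Consider
$$\Lambda\,(p'-Ap)^{\mathsf T}A^*(p'-Ap)-2\theta a\,[\,b'-(Ap)_2\,].\tag{8}$$
This vanishes if $p'=Ap$. Otherwise the first term is at least $\Lambda>16n^2$, while the second is at most $16\cdot24\cdot216\,m^2<16n^2$ in absolute value. So (8) is then positive.

The terms of (8) that involve both $p$ and $p'$ are
$$-2\theta\,a\,(\Lambda a'+b')\qquad\text{and}\qquad-2\theta\Lambda\,bb'.$$
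The first is a stage-2 test, because $a$ is nondecreasing in time. Given test 3, the second is a stage-3 test between the last row of $Z_{i-1}$ and the first row of $Z_i$. The sum of (8) over $i$ therefore serves as test 4.

When tests 1–4 vanish we have $x^-=x^+$, and every value below $N$ can occur. Lemma 5 completes the reduction. ∎

Theorem 2 uses the costs only through evaluations of submodular arc costs. For methods of that kind, no hypothesis is needed.

**PROPOSITION 2.** *A deterministic algorithm that computes $F(n+1)$ in (3) for all submodular $w_1,w_2$, given only by their values, needs $\Omega(n^{3/2})$ evaluations in the worst case, for infinitely many $n$.*

PROOF. Use construction (a) with $N=m^2$ and a core of two layers, of $N$ and $N+m$ positions. Replace (7) by
$$(\xi_1-\xi_0)^2+2x^-\xi_0-2x^+\xi_1+(x^-)^2,$$
which is $(\xi_1-\xi_0-x)^2$ when $x^-=x^+=x$. Then $n=O(N)$, and each of the $Nm$ stage-2 arcs $(\xi_0,\xi_0+x)$ belongs to an optimal plan.

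The inequalities (1) follow from those with $s'=s+1$ and $t'=t+1$. Any of these involving such an arc has slack at least 1, because demands are positive and $C_2$ decreases strictly on and next to $X_0$. Lowering the cost of one such arc by $\frac12$ therefore preserves submodularity and changes the optimum. So all $Nm$ arcs must be evaluated. ∎

## 5. Related Work

The parameter $\tau$ in Theorem 1 follows Federgruen and Tzur (1991), who regard future cumulative demand as unknown and list the predecessors that could become optimal. We apply this idea to the upstream predecessor at every downstream node, and sample the parameter along a reference path.

Inequality (2) and its consequences belong to the theory of Topkis (1978). The exchange of tails and the monotonicity of arc counts appear in Aggarwal et al. (1994) and Wan (2024). Interleaving with a fixed optimal solution was used by Boyce et al. (1985). Dividing a problem along a median path, as in Lemma 3, is familiar from that paper and from Reif (1983).

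Formula satisfiability was used as a basis for lower bounds by Abboud et al. (2016). Encoding assignments by residues goes back at least to Stockmeyer and Meyer (1973), and Dudek et al. (2026) use arithmetic progressions as a source of hardness. The five matrices in Theorem 3(d) are an instance of the factorizations of Ballantine (1968).

Love's recursion can be evaluated with $(\min,+)$ matrix products. For polynomially bounded integers, Alman and Vassilevska Williams (2026) compute these in $O(n^{2.9995})$ time, so the cubic bound in our table admits a corresponding improvement. Corollary 1 does not use fast matrix products.

Two questions remain open. For three stages we have only placed the exponent between 2 and $5/2$. Also, our hard instances use time-varying costs, so a nearly linear algorithm for constant costs with unbounded $\rho$ is not excluded. We have not tested the Algorithm numerically.

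## Appendix. Proofs of Lemmas 4 and 5

PROOF OF LEMMA 4. Put $Z=2D(n+1)\max|\alpha_l|+\max|\pi_l|+\Delta$ and $\Gamma=64nG^LZ$. Fix a stage $l$ and drop its index.

Let $f_i$ be the first period of layer $i$, with $f_{i+1}=n+1$ for the last layer. Let $g_i$ be the demand in the last period of layer $i$. Then $G^{L-l+1}\le g_i\le G^L$, while the other demands in the layer are at most $G^{L-l}$. Hence $\beta(v)\le g_i/(16n)$ on the layer.

Put $H_1=0$ and $H_i=H_{i-1}+\Gamma/g_i$. For $v$ in layer $i$ define
$$C(v)=-H_i-\alpha(v),$$
$$K(v)=\frac\Gamma2-\frac{i\Gamma}{4n}-\frac{\Gamma\beta(v)}{g_i}+[D(f_{i+1})-D(v)]\,\alpha(v)+\pi(v).$$
These are polynomially bounded integers, and (ii) holds because $\Gamma/g_i>Z$. If $C$ is nonincreasing, realize it by nonnegative holding costs. Otherwise realize it by unit costs. In either case $C$ may be shifted by a constant.

(i) The last two terms of $K$ total at most $Z$ in absolute value. Within a layer $\beta$ increases by at least 1 per period, so $K$ falls by at least $\Gamma/G^L-2Z>0$. Between layers it falls by at least $\Gamma/(4n)-\Gamma/(16n)-2Z>0$. Also
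$$\tfrac{11}{64}\Gamma\le K(v)\le\tfrac{33}{64}\Gamma.$$

(iii) Substitute $D(v_i)=D(f_i)+\beta(v_i)$ in $\sum_iC(v_i)[D(v_{i+1})-D(v_i)]$, with $\beta(n+1)=0$. The terms in $H_i$ give a constant plus $\sum_i\Gamma\beta(v_i)/g_i$. The terms in $\alpha$ give
$$-\sum_i\alpha(v_i)[D(f_{i+1})-D(v_i)]-\sum_i\alpha(v_i)\beta(v_{i+1}).$$
Adding the setup costs leaves this stage's part of (6), plus a constant.

(iv) Insert an order into an empty layer $i$. At least $g_i$ units become cheaper, each by at least $\Gamma/g_i-2\max|\alpha|$. This saves at least $\Gamma-Z$, and more than $\Gamma/4$ after the setup is paid.

Now suppose no layer of the stage is empty, and delete an order $v$ from a layer $i$ that has several. Let $p$ and $q$ be its predecessor and successor. The variable cost rises by $[C(p)-C(v)][D(q)-D(v)]$. If $p$ is in layer $i$, this is at most $Z$. Otherwise $p$ is in layer $i-1$ and $q$ in layer $i$, and it is at most $\Gamma/16+Z$. The net saving exceeds $\Gamma/16\ge\Delta$.

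Given a nested plan, fill the empty layers of stages $L,\dots,1$ in that order, using for $l<L$ a period in which stage $l+1$ orders. Then delete surplus orders at stages $1,\dots,L$ in that order. At that point a layer contains at most one order of the preceding stage, and we keep that order. Nestedness is preserved throughout, and the result is a transversal. ∎

PROOF OF LEMMA 5. *Assignments.* Assume that $\nu$ is large. Put $e=\lceil2\log_2\nu\rceil$ and $P=2^{e+1}$. Let $g$ be the least even integer with $(1+\omega)ge\ge\nu$. By the prime number theorem there are distinct primes $p_1,\dots,p_g$ between $P/2$ and $P$. Put $N=P^g$.

Divide the variables into $g+\omega g$ groups of at most $e$ each. A pair of nonnegative integers $(j,x)$ encodes an assignment as follows.

- For $k\le g$, group $k$ is read from the last $e$ bits of $j\bmod p_k$.
- For $k\le\omega g$, group $g+k$ is read from the last $e$ bits of $(j+x)\bmod p_k$.

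By the Chinese remainder theorem, every assignment is encoded with $j<N$ and $x<N^\omega$. Call group $k$ *visible* at $i$ if $i\equiv0\pmod{p_k}$, and group $g+k$ visible at $i$ if $i\equiv1\pmod{p_k}$. A visible group can be read from the single number $j+ix$. Every group is visible at least once among any $P$ consecutive indices.

*Mazes.* A maze is an array of sites $(i,y)$, with columns $0\le i\le T$ and rows $0\le y\le\eta$, where $T$ and $\eta$ are even. Each site is open, closed or labelled with a literal. Sites with $i+y$ odd are closed. In the first and last columns, row 0 is open and all other rows are closed. A *walk* chooses a nonclosed site in each column, changing its row by exactly 1 at each step.

We construct a maze with two properties. If an assignment satisfies the formula, some walk meets only true literals. If it does not, every walk meets one and the same false literal in $P$ consecutive columns.

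- For a literal, take $T=P+2$ and $\eta=2$, and label all permitted interior sites with it.
- For an AND, join the two mazes end to end, padding with closed rows.
- For an OR, first equalize the lengths by appending a maze with open interior. Stack the two mazes with one closed row between them, so that $\eta=\eta_1+\eta_2+2$. Add $\eta$ columns at each end, open wherever permitted. A walk can enter either maze, and must then traverse that maze.

Both properties follow by induction, as do the bounds $\eta\le4\lambda-2$ and $T=O(\lambda(P+\lambda))$.

*Layers.* Put $Q=\eta+2$. Write a position of $X_i$ as $\xi=Qq+y$, with $0\le q<(T+1)N$ and $0\le y<Q$. Forbid it in three cases:

- $y>\eta$;
- the site $(i,y)$ is closed;
- the site carries a literal that is visible at $i$ and is false when read from $q$.

If some $\xi_i$ is forbidden, then $E_x\ge1$. Otherwise each $\xi_i-\xi_{i-1}-Qx$ is odd, so $E_x\ge0$. Since $|y_i-y_{i-1}|\le Q-2$, equality holds exactly when $q_i=q_0+ix$ for all $i$ and the $y_i$ form a walk.

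In that case the walk meets no visible literal that is false under the assignment $(q_0,x)$. By the second property of the maze, this assignment satisfies the formula. Conversely, a satisfying assignment $(j,x)$ and a walk meeting only true literals give positions $\xi_i=Q(j+ix)+y_i$ with $E_x=0$. ∎
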